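# Sharp bounds on off-range evaluations for unconstrained monotone split variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng-type methods for split variational inequalities evaluate a monotone operator $A$ at points outside the range of a linear operator $T$. We determine how far these evaluations can be saved in the unconstrained problem $ATx=0$, where $A$ is monotone and $L$-Lipschitz. Suppose that a solution of norm at most $R$ exists and that the range of $T$ is not dense. Allow $N$ evaluations off the range and an arbitrarily large finite budget on it. Then the optimal worst-case residual lies between $1/2$ and $1$ times $LR\|T\|_e/\sqrt{N+1}$, where $\|T\|_e$ is the essential norm. The lower bound covers randomized methods and holds already in codimension one. We also prove that a method which converges to the minimum-norm solution of every solvable problem, with finitely many off-range evaluations, exists exactly when $T$ is compact or has dense range. If $T$ has rank $d$, then $O(d\log(d/\varepsilon))$ on-range evaluations give residual $\varepsilon LR\|T\|$.

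**Keywords:** split variational inequality, Tseng's method, oracle lower bound, essential norm

**MSC Classification:** 47H05, 47J25, 65K15, 68Q17

## 1 Introduction

Let $H_1,H_2$ be separable real Hilbert spaces and let $T:H_1\to H_2$ be a nonzero bounded linear operator. Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, and let $B$ and $A$ be operators on $H_1$ and $H_2$, respectively. Write $VI(Q,A)$ for the set of $z\in Q$ with $\langle Az,y-z\rangle\ge0$ for all $y\in Q$. The split variational inequality problem asks for a point of
$$\Gamma=\{x\in VI(C,B):\ Tx\in VI(Q,A)\}.$$
Its bilevel version asks for the point of $VI(\Gamma,F)$, where $F$ is strongly monotone.

Censor, Gibali and Reich [2] treated inverse strongly monotone operators by the scheme
$$x_{n+1}=P_C(I-\lambda B)\big(x_n+\gamma T^*(P_Q(I-\lambda A)-I)Tx_n\big),\tag{1}$$
which evaluates $A$ only on $\operatorname{ran}T$. Anh et al. [3] and Huy et al. [4] solved the bilevel problem for pseudomonotone Lipschitz operators by adding a second evaluation. Recently, Rabie, Olona and Ali [1] proposed an inertial form of Tseng's method [5] for monotone Lipschitz operators, with projections onto half-spaces.

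The simplest case of their setting has $C=H_1$, $Q=H_2$ (constant constraint functions), $B=0$ and $F=I$:
$$\text{find the point of least norm in }\ \Gamma=\{x\in H_1:\ ATx=0\}.\tag{2}$$
Here [1, Algorithm 7], with the sign of the last step as in its analysis, becomes
$$\begin{cases}w_n=x_n+\vartheta_n(x_n-x_{n-1}),\\ y_n=Tw_n-\lambda_nATw_n,\\ x_{n+1}=(1-\alpha_n)(w_n-\gamma_n\lambda_nT^*Ay_n).\end{cases}\tag{3}$$

**Remark 1.** Problem (2) depends only on the values of $A$ on $\operatorname{ran}T$, yet $y_n$ usually lies outside this subspace. For ordinary variational inequalities, Popov [6] and Malitsky [7] showed that one evaluation per iteration suffices. Applying their methods to $T^*AT$ does not solve (2), because zeros of $T^*AT$ need not lie in $\Gamma$. Can some other method avoid the evaluations off the range, or make them rare?

Earlier lower bounds do not answer this question. Without splitting, anchored methods reach residual $O(1/N)$ in $N$ evaluations, and affine examples show that this order is optimal [8, 9]. The recent bound [10, Proposition G.7] also uses an affine operator. These bounds count all evaluations together. Yao et al. [11] exclude last-iterate convergence for a particular class of single-step methods.

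The closest work concerns access to adjoints. For $A(u,v)=(-K^*v,Ku-b)$ and $Tx=(x,0)$, an evaluation on the range applies $K$ but not $K^*$. Seidman [12] showed that least-squares projection, which uses only $K$, can diverge, and Boullé et al. [13] studied operator recovery without the adjoint. However, when the range is a closed hyperplane, an affine problem needs at most one off-range evaluation (Example 2).

Our results for (2), with $A$ monotone and Lipschitz, are as follows.

1. If $\operatorname{ran}T$ is not dense, the optimal residual with $N$ off-range evaluations and an arbitrarily large finite on-range budget is $LR\|T\|_e/\sqrt{N+1}$, up to a factor of two (Theorem 10).
2. If, in addition, $T$ is not compact, every method that always converges makes infinitely many off-range evaluations on some instance. For all other $T$, none is needed (Theorem 11).
3. In rank $d$, on-range evaluations alone give relative residual $\varepsilon$ after $O(d\log(d/\varepsilon))$ calls. For deterministic methods and the inclusion $\mathbb R^d\subset\mathbb R^{d+1}$, this is optimal up to the logarithm (Theorem 12).

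The lower bounds apply to the class in [1], since it contains (2). The upper bounds are proved for (2) only, and they count evaluations rather than arithmetic.

The hard operators sort a list of hidden coordinates. Sorting is nonexpansive and does not increase the number of nonzero entries, while a step off the range inserts one entry. The strategy of revealing one direction at a time is classical [14, 15], and the diagonal argument in Theorem 11 is in the spirit of Gold [16].

Section 2 fixes the model and collects tools. Section 3 presents the hard operators and two algorithms, and Section 4 analyses them. Sections 5 and 6 contain examples and concluding remarks.

## 2 Preliminaries

We write $P_D$ for the projection onto a closed convex set $D$. An operator $A$ is monotone if $\langle Ay-Az,y-z\rangle\ge0$ for all $y,z$. The essential norm $\|T\|_e$ is the infimum of $\|T(I-P)\|$ over orthogonal projections $P$ of finite rank. It vanishes exactly when $T$ is compact.

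**Definition 1.** A *method* knows $T$ and the constants of the problem class. At step $n$ it uses earlier answers and a random seed to choose an approximation $x_n\in H_1$ and a query $z_n\in H_2$. It then receives $Az_n$. For each $A$, these points are assumed measurable in the seed. The evaluation is *on-range* if $z_n\in\operatorname{ran}T$, and *off-range* otherwise.

**Definition 2.** An *$(M,N)$-method* makes at most $M$ on-range and $N$ off-range evaluations, whatever the answers, and returns a point $x^{\rm out}\in H_1$. Let $\mathcal A(L,R)$ be the class of monotone $L$-Lipschitz operators $A$ on $H_2$ such that $ATp=0$ for some $p$ with $\|p\|\le R$. Set
$$\mathcal E_T(M,N)=\inf_{(M,N)\text{-methods}}\ \sup_{A\in\mathcal A(L,R)}\mathbb E\,\|ATx^{\rm out}\|.$$

A method that respects its budgets only on $\mathcal A(L,R)$ can be truncated to respect them always. Replacing $A$ by $z\mapsto aA(bz)$ with $a,b>0$, and $T$ by a multiple, lets us normalize $L$, $R$ and $\|T\|$. Residuals scale like $LR\|T\|$.

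**Lemma 1.** *If $0<\tau<\|T\|_e$, there is a closed infinite-dimensional subspace $W\subset\operatorname{ran}T$ such that every $w\in W$ has a preimage of norm at most $\|w\|/\tau$.*

*Proof.* Let $V$ be the spectral subspace of $T^*T$ for $(\tau^2,\infty)$. Since $T$ has norm at most $\tau$ on $V^\perp$, the space $V$ is infinite-dimensional. On $V$ we have $\|Tx\|\ge\tau\|x\|$. Take $W=TV$. ∎

For $\xi\in\mathbb R^k$, let $\xi^\downarrow$ list the positive parts $(\xi_j)_+$ in nonincreasing order.

**Lemma 2.** *The map $\xi\mapsto\xi^\downarrow$ is nonexpansive.*

*Proof.* Taking positive parts is nonexpansive. Sorting two vectors preserves their norms and, by the rearrangement inequality, does not decrease their inner product. ∎

The next lemma combines two known arguments, the transportation formula and the passage from weak to strong approximate solutions; see [17].

**Lemma 3.** *Let $A$ be monotone and $1$-Lipschitz on $H_2$. For convex weights $\mu_i$, put $\bar z=\sum\mu_iz_i$ and $\bar a=\sum\mu_iAz_i$. Then*
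$$\|A\bar z-\bar a\|^2\le4\sum\mu_i\langle Az_i,z_i-\bar z\rangle.$$

*Proof.* Denote the last sum by $\kappa$. For $y=\bar z+h$,
$$0\le\sum\mu_i\langle Ay-Az_i,y-z_i\rangle=\langle Ay-\bar a,h\rangle+\kappa\le\langle A\bar z-\bar a,h\rangle+\|h\|^2+\kappa.$$
Take $h=-(A\bar z-\bar a)/2$. ∎

In particular, the closed set $\Gamma$ in (2) is convex.

**Lemma 4.** *Let $K\subset\mathbb R^d$ be a convex body with centroid $\bar x$, and let $x\in\bar x+(K-\bar x)/(d+1)$. Every closed half-space containing $x$ contains at least the fraction $e^{-2}$ of the volume of $K$.*

*Proof.* By Grünbaum's theorem [18], a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. For some $q\in K$, the point $x$ is the centroid of $(dK+q)/(d+1)\subset K$. This body has volume at least $\operatorname{vol}(K)/e$. ∎

## 3 Proposed Construction and Algorithms

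**Assumption 5.** The hard families use Condition A, and the algorithms use Condition B.

**Condition A.** $\|T\|=1$, the range of $T$ is not dense, and $0<\tau<\|T\|_e$. We fix a unit vector $f\perp\operatorname{ran}T$, put $X=f^\perp$, and take $W\subset X$ from Lemma 1.

**Condition B.** $\|T\|=1$, $A$ is monotone and $1$-Lipschitz, and $ATp=0$ for an unknown $p$ with $\|p\|\le1$.

### The hard operators

Let $E$ be a Hilbert space, and let $\Phi:X\to E$ and $\Psi:E\to X$ be nonexpansive. Let $c\in E$ with $\|c\|\le1$, and let $\beta\in\mathbb R$. For $u\in X$ and $s\in\mathbb R$, define
$$A(u+sf)=\tfrac12\big[u-\Psi(\Phi u+2sc)\big]+\big(\langle c,\Phi u\rangle+s-\beta\big)f.\tag{4}$$

We use a countable index set $\mathcal I$. Each $\iota\in\mathcal I$ has a positive integer *level* and a radius $r_\iota>0$. Fix a unit vector $e_0\in W$ and mutually orthogonal closed subspaces $W_\iota\subset W\cap e_0^\perp$, with orthonormal bases $(e_{\iota,m})_{m\ge1}$ and orthogonal projections $P_\iota$.

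A *configuration* $v$ assigns to each $\iota$ a vector $v_\iota\in\{0,e_{\iota,1},e_{\iota,2},\dots\}$. It is *full* if no $v_\iota$ is zero. Its *truncation* $v^\ell$ replaces the vectors of level greater than $\ell$ by zero. Put
$$\phi_\iota(z)=\big(r_\iota\|v_\iota\|-\|P_\iota z-r_\iota v_\iota\|\big)_+ .$$
Then $0\le\phi_\iota(z)\le\|P_\iota z\|$ and $|\phi_\iota(z)-\phi_\iota(z')|\le\|P_\iota(z-z')\|$. Moreover,
$$\phi_\iota(z)=0\iff2r_\iota\langle z,v_\iota\rangle\le\|P_\iota z\|^2.\tag{5}$$
We say that $z$ *misses level $j$* if $\phi_\iota(z)=0$ for every $\iota$ of level $j$.

**Family I.** Let $\mathcal I=\{1,\dots,k\}$, where $j$ has level $j$ and radius $1$. Take $E=\mathbb R^k$, regarded as one block, and
$$\Phi u=(\phi_j(u))_{j\le k},\qquad\Psi\xi=\sum_j\xi_j^\downarrow v_j,\qquad c=(0,\dots,0,1),\qquad\beta=1.$$

**Family II.** Let $\mathcal I=\{(i,j):1\le j\le i\}$, where $(i,j)$ has level $j$ and radius $r_i=\tau2^{-i-1}$. The indices with a given $i$ form a block. Take $E=\ell_2(\{0\}\cup\mathcal I)$ and
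$$\Phi u=\big(\langle u,e_0\rangle,(\phi_{ij}(u))\big),\qquad D=\{\xi\in E:\ 0\le\xi_{ij}\le r_i(1-\xi_0)\text{ for all }i,j\}.$$
The map $\Psi$ first applies $\downarrow$ in each block, leaving coordinate $0$ unchanged. It then projects onto $D$ and sends the resulting $\xi$ to $\xi_0e_0+\sum\xi_{ij}v_{ij}$. Put $\beta=\sum_ir_i^2\le1/12$. The vector $c$ has entries $c_0=\beta$ and $c_{ii}=r_i$, and is zero elsewhere, so $\|c\|^2=\beta^2+\beta\le1$.

In both families, $\Phi$ and $\Psi$ are nonexpansive by orthogonality and Lemma 2. We denote the operator (4) by $A_v$.

### The algorithms

Under Condition B, put $G=AT$ and $U=T^*AT$. Both are $1$-Lipschitz, $U$ is monotone, and one on-range evaluation gives $Gx$ and $Ux$. If $Ux\ne0$, a second one gives
$$g(x)=\frac{U(x-Ux/2)}{\|U(x-Ux/2)\|}.$$
This is the usual extragradient separating direction; compare [19].

The first algorithm keeps one candidate for each guess of a finite-dimensional part of $p$. A single off-range evaluation serves all the candidates.

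**Algorithm 1.**

**Initialization.** Given $N\ge0$, $\delta\in(0,1)$ and $\bar\tau>\|T\|_e$, choose a finite-rank orthogonal projection $P$ with $\|T(I-P)\|\le\bar\tau$. Write the closed unit ball as a union of nonempty closed convex sets $D_1,\dots,D_J$ with $\operatorname{diam}PD_j\le\delta$. Put
$$\rho=\bar\tau/\sqrt{N+1},\qquad\sigma=\delta/(39J),\qquad\eta=\sigma^4,\qquad a_j=P_{D_j}0.$$

**Step 1.** For each remaining $j$, replace $a_j$ by $P_{D_j}(a_j-\frac\eta6g(a_j))$ while $\|Ua_j\|>\eta$. Discard $j$ if this takes more than $36/\eta^2$ replacements. If no index remains, return $0$.

**Step 2.** Let $b=\sum\mu_jGa_j$ be the point of least norm in the convex hull of the remaining $Ga_j$. If $\|b\|\le\rho+2\delta$, or Step 3 has been performed $N$ times, return $\sum\mu_ja_j$.

**Step 3.** Let $\bar a$ be the arithmetic mean of the remaining $a_j$. Compute
$$\nu=b/\|b\|,\qquad y=T\bar a-\sigma\nu,\qquad h=(Ay-G\bar a)/\sigma.$$
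Replace each $a_j$ by $P_{D_j}\big(a_j-\rho\bar\tau^{-2}(I-P)T^*h\big)$ and go to Step 1.

The second algorithm is for $H_1=\mathbb R^d$. It combines centre-of-gravity cuts [14] with an affine model of $G$. The model is controlled by a determinant argument familiar from online regression [20].

**Algorithm 2.**

**Initialization.** Given $\varepsilon\in(0,1/2)$, put
$$\theta=\frac{\varepsilon}{40d},\qquad m=4(d+1)\log_2\frac4\theta,\qquad\eta=\frac{\theta^2}{16m}.$$
Let $K=\{x:\|x\|\le2\}$ and $S=\emptyset$. Write $\tilde x=(x,1)$, and for the current list $S$ define
$$\Sigma=\theta^2I+\sum_{a\in S}\tilde a\tilde a^\top,\qquad\Lambda(x)=\langle\tilde x,\Sigma^{-1}\tilde x\rangle^{1/2},\qquad\widehat Gx=\sum_{a\in S}\langle\tilde a,\Sigma^{-1}\tilde x\rangle Ga.$$

**Step 1.** Let $\bar x$ be the centroid of $K$. Choose $x\in\bar x+(K-\bar x)/(d+1)$ with $\Lambda(x)>1$ if possible, and take $x=\bar x$ otherwise. If $\|Gx\|\le\varepsilon$, return $x$.

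**Step 2.** If $\|Ux\|>\eta$, intersect $K$ with $\{y:\langle g(x),y-x\rangle\le0\}$ and go to Step 1.

**Step 3.** If $\Lambda(x)>1$, append $x$ to $S$ and go to Step 1.

**Step 4.** Intersect $K$ with $\{y:\langle\widehat Gy-\widehat Gx,Gx\rangle\le0\}$ and go to Step 1.

## 4 Complexity and Convergence Analysis

**Lemma 6.** *Every operator of the form (4) is monotone and $2$-Lipschitz.*

*Proof.* Let $\Delta$ denote differences between two arguments. Since $\Phi$ and $\Psi$ are nonexpansive,
$$\begin{aligned}\tfrac12\langle\Delta u-\Delta\Psi,\Delta u\rangle&\ge\tfrac14\big(\|\Delta u\|^2-\|\Delta\Psi\|^2\big)\\&\ge\tfrac14\big(\|\Delta\Phi\|^2-\|\Delta\Phi+2\Delta s\,c\|^2\big)\\&\ge-\Delta s\,\langle c,\Delta\Phi\rangle-(\Delta s)^2.\end{aligned}$$
The component along $f$ contributes $\Delta s\,\langle c,\Delta\Phi\rangle+(\Delta s)^2$, which proves monotonicity. Each of the two orthogonal components of $\Delta A$ has norm at most $\|\Delta u\|+|\Delta s|$. Hence $\|\Delta A\|^2\le4(\|\Delta u\|^2+|\Delta s|^2)$. ∎

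**Lemma 7.** *In Families I and II, $A_vz=A_{v^\ell}z$ in each of the following cases:*

1. *$z\in X$ and $z$ misses all levels greater than $\ell$;*
2. *$\ell\ge1$ and $z$ misses all levels greater than $\ell-1$.*

*Proof.* Write $z=u+sf$. In both cases, $\Phi u$ is the same for $v$ and $v^\ell$. The vector $c$ has one nonzero entry per block, so each block of $\Phi u+2sc$ has at most $\ell$ nonzero entries. After sorting, all entries of level greater than $\ell$ vanish.

Projection onto $D$ preserves these zeros. Indeed, setting an entry $\xi_{ij}$ to zero keeps a point in $D$ and does not increase its distance from a vector whose $(i,j)$ entry is zero. Thus the vectors of level greater than $\ell$ have coefficient zero in (4). ∎

**Lemma 8.** *Consider either family, a method, and a rule that marks steps according to a Borel condition on $(n,x_n,z_n)$. Suppose that every step with $z_n\notin X$ is marked. Suppose also that the run on each truncated operator $A_{v^\ell}$ almost surely has infinitely many marked steps.*

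*Then for every $\delta>0$ there is a full configuration $v$ with the following property. With probability at least $1-\delta$, the run on $A_v$ has infinitely many marked steps $n_1<n_2<\cdots$, and $z_n$ misses level $j$ whenever $n\le n_j$.*

*Proof.* Fix $\delta_\iota>0$ with $\sum\delta_\iota\le\delta$. We choose the vectors level by level. Write $\mathcal R_\ell$ for the run on $A_{v^\ell}$, using the same seed for all $\ell$.

Suppose that the levels below $\ell$ have been chosen, and let $n_\ell$ be the $\ell$-th marked step of $\mathcal R_{\ell-1}$. For any fixed $z$, the inequality in (5) holds with $v_\iota=e_{\iota,m}$ for all large $m$. This is trivial if $P_\iota z=0$, and otherwise follows from $\langle z,e_{\iota,m}\rangle\to0$.

Since $n_\ell$ is almost surely finite, the probability that this inequality fails at one of the first $n_\ell$ queries tends to zero as $m\to\infty$. For each $\iota$ of level $\ell$, choose a deterministic $m$ making this probability at most $\delta_\iota$, and set $v_\iota=e_{\iota,m}$.

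With probability at least $1-\delta$, for every $\ell$ we now have:
$$n_\ell<\infty,\ \text{ and the first $n_\ell$ queries of $\mathcal R_{\ell-1}$ miss level $\ell$.}\tag{6}$$
Fix a seed with this property. We prove by induction that $\mathcal R_\ell$ and $\mathcal R_{\ell-1}$ produce the same pairs $(x_n,z_n)$ for $n\le n_\ell$.

If $\ell\ge2$, the induction hypothesis shows that $n_{\ell-1}$ is also the $(\ell-1)$-th marked step of $\mathcal R_{\ell-1}$. Together with (6), it shows that the first $n_{\ell-1}$ queries of that run miss level $\ell-1$.

Let $z_n$ be a query of $\mathcal R_{\ell-1}$ with $n<n_\ell$. It misses level $\ell$. If $z_n\notin X$, the step is marked, so $\ell\ge2$, $n\le n_{\ell-1}$, and $z_n$ also misses level $\ell-1$. In either case, Lemma 7 applied to $v^\ell$ gives $A_{v^\ell}z_n=A_{v^{\ell-1}}z_n$. The answers therefore agree before step $n_\ell$, which completes the induction.

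The runs thus stabilize to one sequence $(x_n,z_n)$, whose marked steps are $n_1<n_2<\cdots$. By (6), $z_n$ misses level $j$ whenever $n\le n_j$. In particular, for $n\le n_\ell$ it misses all levels from $\ell$ on, and Lemma 7 gives $A_vz_n=A_{v^\ell}z_n$. Hence this sequence is the run on $A_v$. ∎

Under Condition B, given $\eta>0$, call $x$ *good* if $\|x\|\le2$ and $\|Ux\|\le\eta$. The point $p$ is good. We keep the notation $\tilde x=(x,1)$.

**Lemma 9.** *Assume Condition B.*

*(a) If $\|Ux\|>\eta$, then $g(x)$ is defined and $\langle g(x),x-p\rangle\ge\eta/6$.*

*(b) For good points $a_i$ and convex weights $\mu_i$,*
$$\Big\|G\Big(\sum\mu_ia_i\Big)-\sum\mu_iGa_i\Big\|\le4\sqrt\eta.$$

*(c) For good points $a_i$ and real numbers $t_i$,*
$$\Big\|\sum t_iGa_i\Big\|\le2\Big\|\sum t_i\tilde a_i\Big\|+8\sqrt\eta\sum|t_i|.$$

*Proof.* (a) For $y=x-Ux/2$ we have $\|Uy-Ux\|\le\|Ux\|/2$, so $0<\|Uy\|\le\frac32\|Ux\|$. Monotonicity and $Up=0$ give
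$$\langle Uy,x-p\rangle\ge\langle Uy,x-y\rangle=\tfrac12\langle Uy,Ux\rangle\ge\tfrac14\|Ux\|^2.$$
Divide by $\|Uy\|$.

(b) Apply Lemma 3 to the points $Ta_i$. With $\bar a=\sum\mu_ia_i$, the sum in that lemma is $\sum\mu_i\langle Ua_i,a_i-\bar a\rangle\le4\eta$.

(c) Adjoin $p$ with coefficient $-\sum t_i$. This does not change the left side. The positive and negative coefficients now have the same total mass $t\le\sum|t_i|$, and we may assume $t>0$. Let $a_+$ and $a_-$ be the corresponding barycentres. By (b), the left side is at most $t\|a_+-a_-\|+8t\sqrt\eta$. Finally,
$$t\|a_+-a_-\|=\Big\|\sum t_ia_i-\Big(\sum t_i\Big)p\Big\|\le2\Big\|\sum t_i\tilde a_i\Big\|.\qquad∎$$

**Theorem 10.** *If the range of $T$ is not dense, then for every $N\ge0$,*
$$\frac{LR\|T\|_e}{2\sqrt{N+1}}\ \le\ \inf_{M\in\mathbb N}\mathcal E_T(M,N)\ \le\ \frac{LR\|T\|_e}{\sqrt{N+1}}.$$
*The upper bound holds for every $T$ and uses deterministic methods.*

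*Proof.* **Lower bound.** We may assume $\|T\|_e>0$ and Condition A. Take Family I with $k=N+1$. For a full configuration, $q=\sum v_j$ satisfies $\Phi q=(1,\dots,1)$, so $A_vq=0$. By Lemmas 1 and 6, $A_v\in\mathcal A(2,\sqrt k/\tau)$.

Continue a given $(M,N)$-method after it stops by querying $Tx^{\rm out}$ forever. Mark step $n$ if $z_n\notin X$ or $n>M+N$. At most $N$ of the first $M+N$ steps are marked, so the $k$-th marked step queries $Tx^{\rm out}$.

Lemma 8 gives a full $v$ for which $\phi_k(Tx^{\rm out})=0$ with probability at least $1-\delta$. On this event, the component of $A_vTx^{\rm out}$ along $f$ equals $-1$. After rescaling, the residual is at least $LR\tau/(2\sqrt k)$ with probability at least $1-\delta$. Let $\delta\downarrow0$ and $\tau\uparrow\|T\|_e$.

**Upper bound.** Assume Condition B and run Algorithm 1. It makes at most $N$ off-range evaluations, and its number of on-range evaluations is bounded in terms of $N,J,\eta$.

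Fix an index $*$ with $p\in D_*$. Initially $\|a_*-p\|^2\le1$. By Lemma 9(a), each replacement in Step 1 decreases this quantity by at least $\eta^2/36$. We show that Step 3 decreases it by at least $1/(N+1)$. In particular, the index $*$ is never discarded.

In Step 3, all remaining $a_j$ are good and $\|h\|\le1$. Lemma 9(b) gives $\|U\bar a\|\le\eta+4\sqrt\eta$. For $a$ equal to $p$ or to a remaining $a_j$, put
$$\psi(a)=\langle T^*h,\bar a-a\rangle+\langle Ga-G\bar a,\nu\rangle.$$
Since $\|\bar a-a\|\le2$ and $\eta=\sigma^4$, monotonicity yields
$$\begin{aligned}0&\le\langle Ay-Ga,y-Ta\rangle\\&=\sigma\psi(a)-\sigma^2\langle h,\nu\rangle+\langle U\bar a-Ua,\bar a-a\rangle\le\sigma\psi(a)+13\sigma^2.\end{aligned}$$
Thus $\psi(a)\ge-13\sigma$. By Lemma 9(b), the arithmetic mean of the $\psi(a_j)$ is at most $4\sigma^2\le13\sigma$. Hence each $\psi(a_j)$ is at most $26J\sigma$, and
$$\langle T^*h,a_*-p\rangle-\langle Ga_*,\nu\rangle=\psi(p)-\psi(a_*)\ge-39J\sigma=-\delta.$$

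The minimality of $b$ gives $\langle Ga_*,\nu\rangle\ge\|b\|>\rho+2\delta$. Also $\|P(a_*-p)\|\le\delta$. The vector $w=(I-P)T^*h$ therefore satisfies
$$\langle w,a_*-p\rangle\ge\rho,\qquad\|w\|\le\bar\tau.$$
So Step 3 decreases $\|a_*-p\|^2$ by at least $\rho^2/\bar\tau^2=1/(N+1)$.

After $N$ such steps, $\|a_*-p\|^2\le1/(N+1)$, and then
$$\|b\|\le\|Ga_*\|\le\|T(a_*-p)\|\le\rho+\delta.$$
Thus $\|b\|\le\rho+2\delta$ whenever the algorithm returns. By Lemma 9(b), the residual is at most $\rho+2\delta+4\sigma^2\le\rho+3\delta$. Let $\delta\downarrow0$ and $\bar\tau\downarrow\|T\|_e$. ∎

**Remark 2.** The budget $M$ may be arbitrarily large, but it must be fixed in advance. Without a budget, one could test a dense sequence until a small residual appears. The next theorem has no budget.

**Theorem 11.** *Fix $L>0$ and consider all monotone $L$-Lipschitz operators $A$ with $\Gamma\ne\emptyset$.*

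*(a) If $T$ is compact or has dense range, a deterministic method using only on-range evaluations converges strongly to the solution of (2) for every such $A$.*

*(b) Otherwise, consider any method that, for every such $A$, almost surely converges weakly to the solution of (2). For each $\delta>0$ there is such an $A$ on which it makes infinitely many off-range evaluations with probability at least $1-\delta$.*

*Proof.* (a) Normalize $L=1$, put $G=AT$, and let $p$ solve (2). The methods work in stages, keeping their approximation fixed within a stage.

**Case I: $T$ is compact.** At stage $n$, evaluate $A$ on a finite $1/n$-net of $\{Tx:\|x\|\le n\}$ contained in that set. Let $K_n$ consist of the points $x$ for which some net point $z$ satisfies $\|Tx-z\|\le1/n$ and $\|Az\|\le1/n$. This is a finite union of closed convex sets. Let $x_n$ be a point of least norm in $K_n$, or $0$ if $K_n$ is empty.

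For $n\ge\|p\|$ we have $p\in K_n$, so $\|x_n\|\le\|p\|$ and $\|Gx_n\|\le2/n$. Since $T$ is compact, every weak cluster point lies in $\Gamma$ and hence equals $p$. Weak convergence and $\|x_n\|\le\|p\|$ imply strong convergence.

**Case II: the range is dense.** We use a standard outer approximation; compare [21]. Put $K_1=H_1$ and $x_n=P_{K_n}0$. Choose $y_n\in\operatorname{ran}T$ within $1/n$ of $Tx_n-Gx_n/2$, and set
$$K_{n+1}=\{x\in K_n:\langle Ay_n,Tx-y_n\rangle\le0\}.$$
Monotonicity gives $p\in K_n$. For $n'\ge n$ we have $\|x_{n'}-x_n\|^2\le\|x_{n'}\|^2-\|x_n\|^2$. Hence $x_n\to x$ with $\|x\|\le\|p\|$, and $y_n\to y=Tx-Gx/2$.

Since $x_{n+1}\in K_{n+1}$, we obtain $\langle Ay,Gx\rangle\le0$. Lipschitz continuity gives $\langle Ay,Gx\rangle\ge\|Gx\|^2/2$. So $Gx=0$ and $x=p$.

(b) Normalize $L=2$, assume Condition A, and take Family II. For $u\in X$, the equation $A_vu=0$ means
$$u=\Psi\Phi u\quad\text{and}\quad\sum_ir_i\big[\phi_{ii}(u)-r_i(1-\langle u,e_0\rangle)\big]=0.\tag{7}$$
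The point $e_0$ satisfies (7) for every $v$, so all these problems are solvable.

Any solution of (7) has the form $u=\xi_0e_0+\sum\xi_{ij}v_{ij}$ with $\xi\in D$. Therefore $\phi_{ii}(u)\le\xi_{ii}\le r_i(1-\xi_0)$, and every bracket in (7) must vanish. For a truncated configuration, $\phi_{ii}\equiv0$ for large $i$, which forces $\xi_0=1$. Thus $\langle Tx_n,e_0\rangle\to1$ almost surely on every truncated problem.

For a full configuration, $q=\sum_{i,j}r_iv_{ij}$ also satisfies (7), and $\|q\|^2=\sum_iir_i^2=\tau^2/9$. By Lemma 1, the solution of (2) then has norm at most $1/3$. Thus $\lim\langle Tx_n,e_0\rangle\le1/3$ almost surely on every full problem.

Mark step $n$ if $z_n\notin X$ or $\langle Tx_n,e_0\rangle>1/2$. Lemma 8 gives a full configuration on which infinitely many steps are marked with probability at least $1-\delta$. Almost surely, only finitely many are marked for the second reason. The others are off-range evaluations. ∎

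**Theorem 12.** *(a) Let $T$ have rank $d<\infty$ and let $0<\varepsilon<1/2$. A deterministic method finds $x$ with $\|ATx\|\le\varepsilon LR\|T\|$ for every $A\in\mathcal A(L,R)$, using $O(d\log(d/\varepsilon))$ on-range evaluations and no others. The implied constant is absolute.*

*(b) Let $T$ be the inclusion $\mathbb R^d\subset\mathbb R^{d+1}$ and let $M+2N+2\le d$. Every deterministic $(M,N)$-method has residual at least $LR/(2\sqrt{N+1})$ for some $A\in\mathcal A(L,R)$.*

*Proof.* (a) Restrict $T$ to $(\ker T)^\perp\cong\mathbb R^d$, assume Condition B, and run Algorithm 2.

Each execution of Step 3 multiplies $\det\Sigma$ by $1+\Lambda(x)^2>2$. Put $t=|S|/(d+1)$. Since $\|\tilde a\|^2\le5$ for $a\in S$, the arithmetic–geometric mean inequality for the eigenvalues of $\Sigma$ gives
$$2^t\le1+5t/\theta^2\le16\cdot2^{t/2}/\theta^2.$$
Hence $|S|\le m$ throughout.

We claim that $K$ always contains the ball of radius $\eta/6$ about $p$. This holds initially, and Step 2 preserves it by Lemma 9(a). To treat Step 4, let $y$ be good and put $w=\Sigma^{-1}\tilde y$. Then
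$$\tilde y-\sum_{a\in S}\langle\tilde a,w\rangle\tilde a=\theta^2w,\qquad\theta^2\|w\|^2+\sum_{a\in S}\langle\tilde a,w\rangle^2=\Lambda(y)^2.$$
All points of $S$ are good, so Lemma 9(c) gives
$$\|Gy-\widehat Gy\|\le2\theta\Lambda(y)+8\sqrt\eta\,\big(1+\sqrt m\,\Lambda(y)\big)\le\theta\big(4\Lambda(y)+2\big).\tag{8}$$

In Step 4, $x=\bar x$ is good, and $\Lambda\le1$ at both $x$ and $p'=x+(p-x)/(d+1)$. Since $\tilde p=(d+1)\tilde p'-d\tilde x$, we have $\Lambda(p)\le2d+1$. Apply (8) at $x$ and at $p$. The affine function $\chi(y)=\langle\widehat Gy,Gx\rangle/\|Gx\|$ then satisfies
$$\chi(x)-\chi(p)\ge\varepsilon-\theta(8d+12)\ge\varepsilon/2.$$

We have $\|Ga\|\le3$ on $S$, and $\sum_{a\in S}\langle\tilde a,\Sigma^{-1}\zeta\rangle^2\le\|\zeta\|^2/\theta^2$ for every $\zeta\in\mathbb R^{d+1}$. Thus $\chi$ is $(3\sqrt m/\theta)$-Lipschitz. The cut retains the ball about $p$ of radius $\varepsilon\theta/(6\sqrt m)\ge\eta/6$, which proves the claim.

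By Lemma 4, each cut multiplies the volume by at most $1-e^{-2}$. There are therefore at most $e^2d\ln(12/\eta)$ cuts and at most $m$ additions to $S$. Each pass uses at most two evaluations, so the total is $O(d\log(d/\varepsilon))$.

(b) Put $X=\mathbb R^d$ and $k=N+1$. Use (4) with $\Psi,c,\beta$ as in Family I, but with $\Phi u=(\langle u,v_j\rangle)_{j\le k}$ for orthonormal vectors $v_j\in X$ chosen as follows.

When the $j$-th off-range query is posed, choose $v_j$ orthogonal to the earlier $v_i$ and to all queries so far, including the current one. Answer every query by (4), with the unchosen vectors set to zero. At the end, choose the remaining vectors orthogonal also to all queries and to $x^{\rm out}$. Each choice is subject to at most $M+2N+1<d$ linear conditions.

Consider a query answered when $j$ vectors have been chosen. For the final operator, $\Phi u+2sc$ is the same vector as was used in that answer, and it has at most $j$ nonzero entries. So all answers agree with the final operator. This operator is monotone, $2$-Lipschitz and vanishes at $\sum v_j$, a point of norm $\sqrt k$. Since $\langle x^{\rm out},v_k\rangle=0$, its residual at $x^{\rm out}$ is at least $1$. Rescaling completes the proof. ∎

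## 5 Examples

**Example 1.** Let $T$ be the right shift on $\ell_2$. Its range has codimension one and $\|T\|_e=1$. By Theorem 10, guaranteeing expected residual $\varepsilon$ requires
$$N\ge(LR/2\varepsilon)^2-1$$
off-range evaluations. This applies to (3) with any inertia, step sizes or anchoring, and with any prescribed number of additional on-range evaluations.

The basic step of (3) attains this order. Take $\vartheta_n=\alpha_n=0$, $\gamma_n=1$, $\lambda_n=\lambda=1/(\sqrt2L)$ and $x_1=0$. From $\langle Ay_n,y_n-Tp\rangle\ge0$ we get
$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-\lambda^2\big(\|ATx_n\|^2-\|Ay_n-ATx_n\|^2\big)\\&\le\|x_n-p\|^2-\frac{\|ATx_n\|^2}{4L^2}.\end{aligned}$$
Hence $\min_{n\le N}\|ATx_n\|\le2LR/\sqrt N$.

**Example 2.** Keep the same $T$. The lower bound disappears on two familiar subclasses.

If $A$ is $1/L$-inverse strongly monotone, the case $x_{n+1}=x_n-T^*ATx_n/L$ of (1) decreases $\|x_n-p\|^2$ by at least $\|ATx_n\|^2/L^2$. No off-range evaluation is needed.

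If $A$ is affine, then $A(u+sf)=Au+s(Af-A0)$. After evaluating $Af$ once, one can simulate all of (3) on the range.

**Example 3.** In [1, Example 1], $T$ is an integral operator on $L_2[0,1]$ with continuous kernel, so it is compact. For this $T$, Theorem 11(a) solves (2) with no off-range evaluation. Theorem 11(b) shows that this is impossible for the shift.

## 6 Conclusion

For a noncompact $T$ whose range is not dense, the off-range evaluations in split Tseng methods cannot be removed. Already in the unconstrained problem, their optimal number for residual $\varepsilon$ has order $(LR\|T\|_e/\varepsilon)^2$ as $\varepsilon\to0$, even when the finite on-range budget may be as large as we please. We have not determined the exact constant in Theorem 10 or the exact logarithmic factor in Theorem 12. Extending the upper bounds to constrained problems also remains open.

## References

[1] Rabie, M., Olona, M.A., Ali, Z.I.: A novel approach for the solvability of monotone bilevel framework for split variational inequality problems within Hilbert setting optimization. Research Square preprint, doi:10.21203/rs.3.rs-9263330/v1 (2026)

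[2] Censor, Y., Gibali, A., Reich, S.: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)

[3] Anh, P.K., Anh, T.V., Muu, L.D.: On bilevel split pseudomonotone variational inequality problems with applications. Acta Math. Vietnam. **42**, 413–429 (2017)

[4] Huy, P.V., Van, L.H.M., Hien, N.D., Anh, T.V.: Modified Tseng's extragradient methods with self-adaptive step size for solving bilevel split variational inequality problems. Optimization **71**, 1721–1748 (2022)

[5] Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)

[6] Popov, L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes **28**, 845–848 (1980)

[7] Malitsky, Y.: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. **25**, 502–520 (2015)

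[8] Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. Proc. ICML (2021)

[9] Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)

[10] Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)

[11] Yao, Y., Jolaoso, L.O., Shehu, Y., Yao, J.-C.: Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981 (2026)

[12] Seidman, T.I.: Nonconvergence results for the application of least-squares estimation to ill-posed problems. J. Optim. Theory Appl. **30**, 535–547 (1980)

[13] Boullé, N., Halikias, D., Otto, S.E., Townsend, A.: Operator learning without the adjoint. J. Mach. Learn. Res. **25** (2024)

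[14] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

[15] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)

[16] Gold, E.M.: Language identification in the limit. Inform. Control **10**, 447–474 (1967)

[17] Monteiro, R.D.C., Svaiter, B.F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755–2787 (2010)

[18] Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)

[19] Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)

[20] Abbasi-Yadkori, Y., Pál, D., Szepesvári, C.: Improved algorithms for linear stochastic bandits. Adv. Neural Inf. Process. Syst. **24** (2011)

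[21] Combettes, P.L.: Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J. Control Optim. **38**, 538–565 (2000)
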